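\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{c_{\mathrm{P}}}
\allowdisplaybreaks[1]

\title[Optimal accuracy of gradient-based sampling]{Optimal accuracy of gradient-based sampling under a modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the smallest worst-case error, in total variation or 2-Wasserstein distance, with which a Gibbs distribution on $\R^d$ can be sampled from at most $n$ exact gradients and no function values. The potentials are dissipative, and their weak gradients have modulus of continuity at most $\omega$, where $\omega$ obeys a mild normalisation. If $\omega(0+)=0$, then for fixed dimension and parameters the error is $a_n^{(1+o(1))n}$, where $a_n=\max_{n^{-1/d}\le s\le1}s\,\omega(s^{1-d}/n)$. For $\alpha$-H\"older gradients, accuracy $\epsilon$ thus costs asymptotically $\max\{1/\alpha,d/(1+\alpha)\}\log\epsilon^{-1}/\log\log\epsilon^{-1}$ gradients. If $M=\omega(0+)>0$, the cost is $\Theta(\log\epsilon^{-1})$. In this case we also prove a lower bound of order $\beta^2M^2P\log\epsilon^{-1}$ in every dimension, at inverse temperature $\beta$ and Poincar\'e constant at most $P$, provided that $P$ and the offset in the dissipativity condition are large enough. As $\epsilon\to0$, this is attained within a factor $\mathcal O(d)$ whenever $\omega(1/(2\beta M))\le2M$.
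\end{abstract}

\maketitle

\section{Introduction}
We ask how accurately the Gibbs distribution $\pi(\diff x)\propto\exp(-\beta U(x))\diff x$ on $\R^d$ can be sampled with $n$ evaluations of $\nabla U$. Our potentials are those of \citet{nakakita}: $U$ is dissipative, and a weak gradient of $U$ has a finite modulus of continuity $\omega$, which need not vanish at zero. That paper proves that the Langevin Monte Carlo (LMC) algorithm reaches any accuracy $\epsilon$ in 2-Wasserstein distance when $\omega(0+)=0$. For general $\omega$, it introduces spherically smoothed LMC (SS-LMC) and shows that
\begin{align}\label{eq:source}
\mathcal O\left(d^{8}\cP(\pi)^{3}(d+\log\epsilon^{-1})^{3}\epsilon^{-12}\right)
\end{align}
gradients suffice, where $\cP(\pi)$ is the Poincar\'e constant. Both algorithms use gradients only, and fix their number in advance. We determine how far the dependence on $\epsilon$ can be improved by any algorithm with these two properties. It turns out that the division between $\omega(0+)=0$ and $\omega(0+)>0$ belongs to the problem itself: faster than exponential convergence is possible exactly in the first case.

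Let us see why the usual route to lower bounds is inadequate. One typically builds potentials that few queries cannot tell apart, and argues that an accurate sample would identify the potential. At high accuracy, however, a sampler can be far more precise than its knowledge of $U$; rejection sampling is an example. We therefore have to bound the bias of a randomised algorithm at a scale exponentially smaller than its uncertainty about $U$.

Our approach uses the normalising constant. We hide independent signs in thin layers, so that a gradient reveals at most one sign. The expected output of a sampler is then a polynomial of degree at most $n$ in the mean of the signs. On the other hand, a divided difference of the reciprocal of the normalising constant, taken in an auxiliary parameter, behaves like a power of arbitrarily high order. These facts are incompatible unless the error is large enough. For the matching upper bound, we tabulate the gradient along a multiscale tree of segments and remove the remaining error by rejection. The scale at which the tree is least accurate is also the scale of the hard instances.

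\subsection{Related works}
We group earlier results into (1) high-accuracy algorithms using gradients, (2) lower bounds at constant accuracy, and (3) bounds tracking the accuracy.

(1) \citet{fors,stochastic} introduce first-order rejection sampling and combine it with the proximal sampler \citep{lst,ccsw}. They obtain complexities polylogarithmic in $\epsilon^{-1}$ for H\"older gradients, including exponent zero. If $\beta=1$ and $\nabla U$ has oscillation at most $M$, their bound is $M^2\cP(\pi)(\Delta+\log\epsilon^{-1})$ times further logarithmic factors in $\epsilon^{-1}$ and the parameters; here $\Delta$ measures the initial divergence. Hence polylogarithmic complexity is not new, and our concern is the exact rate. Proximal sampling with rejection for non-smooth potentials was studied earlier by \citet{liang}. For smooth strongly convex potentials in fixed dimension, \citet{ou} sample exactly with a finite \emph{expected} number of gradients. Our budget is deterministic, like that of LMC.

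(2) Lower bounds in terms of the dimension and the condition number are given by \citet{chewi} under strong log-concavity and by \citet{zhou} under a logarithmic Sobolev inequality. These bounds allow function values, but do not grow as $\epsilon\to0$.

(3) For stochastic gradients with sub-exponential noise of size $\sigma$ and a unit-variance Gaussian target, \citet{stochastic} prove a lower bound of order $\sigma\log(\sigma/\epsilon)$. They note a separate bound of order $\sigma^2$ from the argument of \citet{chatterji}. With function values on a cube, \citet{hb} obtain superexponential convergence for smooth potentials. \citet{vence} shows that $\Theta(\log\epsilon^{-1})$ function values is the optimal dimension-free budget for $1$-Lipschitz tilts of a Gaussian. None of these determines the rate for exact gradients under a modulus of continuity.

Several of our tools are classical. Bumps with random signs come from lower bounds for Monte Carlo integration \citep{bakhvalov}, and the representation of decision trees by polynomials is the polynomial method \citep{ns}. The link between analyticity and the running time of Bernoulli factories is due to \citet{nacu}. Poisson acceptance steps go back to the exact simulation of diffusions \citep{beskos}, and we use them in the form of \citet{fors}.

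\subsection{Contributions}
Theorem \ref{thm:continuous} gives the logarithm of the minimax error, including its leading constant, for every fixed dimension and every normalised modulus with $\omega(0+)=0$. For $\alpha$-H\"older gradients, the constant changes form at $\alpha(d-1)=1$. Below this threshold it does not depend on $d$, and gradients are strictly less useful than function values.

Theorem \ref{thm:discontinuous} treats $M=\omega(0+)>0$. In an explicit range of parameters, it shows that the costs $\beta^2M^2\cP(\pi)$ and $\log\epsilon^{-1}$ multiply, even for $d=1$ and exact gradients. We know of no earlier lower bound of this product form. The accompanying upper bound replaces \eqref{eq:source} with $\mathcal O((1+d\cP(\pi))(d+\log\epsilon^{-1}))$ on the whole class. It follows the scheme of \citet{fors}, modified so that only one logarithm of $\epsilon^{-1}$ appears, at the price of a factor $d$. We do not determine whether that factor is necessary.

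\subsection{Outline}
Section \ref{sec:main} states the two theorems, and Section \ref{sec:complexities} derives sampling complexities from them. Section \ref{sec:preliminary} collects the tools, and Section \ref{sec:proof} contains the proofs.

\subsection{Notations}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $t_+=\max\{t,0\}$, and $\mu(\varphi)=\int\varphi\,\diff\mu$. The total variation distance is $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, the 2-Wasserstein distance is $\W_2$, and $\chi^2(\mu\|\nu)=\|\diff\mu/\diff\nu-1\|^2_{L^2(\nu)}$. The Poincar\'e constant $\cP(\nu)$ is the least $P$ such that $\mathrm{Var}_\nu(f)\le P\,\nu(|\nabla f|^2)$ for all smooth compactly supported $f$.

\section{Main results}\label{sec:main}
We define the minimax error and then estimate it in the two regimes.

\subsection{The minimax error}
Fix $d\ge1$, $\beta,m,b>0$, and $\omega:(0,\infty)\to(0,\infty)$. Throughout the paper we assume the following.
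\begin{enumerate}
\item[(A1)] $\omega(r)$ is non-decreasing, $\omega(r)/r$ is non-increasing, and $\omega(r)\ge3mr$ for all $r>0$.
\end{enumerate}
Let $\U$ be the class of locally Lipschitz $U:\R^d\to\R$ with $U(0)=0$, each equipped with a Borel representative $\nabla U$ of its weak gradient, such that
\begin{enumerate}
\item[(A2)] $|\nabla U(x)-\nabla U(y)|\le\omega(|x-y|)$ for all $x\ne y$;
\item[(A3)] $\langle x,\nabla U(x)\rangle\ge m|x|^2-b$ for all $x$.
\end{enumerate}

\begin{remark}
Assumption (A1) costs only constant factors. The modulus of continuity of a gradient is within a factor two of a function with the two monotonicity properties, and given these, $\U$ is empty unless $\omega(r)\ge mr$. We often use the consequence $\omega(tr)\le\max\{1,t\}\omega(r)$ of (A1).
\end{remark}

A \emph{sampler with budget $n$} is a randomised algorithm which adaptively queries $\nabla U$ at no more than $n$ points and returns a point of $\R^d$. It knows the parameters of the class, and its computation and randomness are unrestricted. Let $\mu_U$ be the law of its output and $\pi_U\propto e^{-\beta U}$. We set
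\begin{align*}
\Err_n:=\inf_{\text{samplers}}\ \sup_{U\in\U}\mathrm{dist}(\mu_U,\pi_U),\qquad N(\epsilon):=\min\{n\ge1:\Err_n\le\epsilon\}.
\end{align*}
Unless stated otherwise, all results hold for both $\mathrm{dist}=\TV$ and $\mathrm{dist}=\W_2$. We write $\Err_n(P)$ and $N_P(\epsilon)$ for the same quantities over $\U(P):=\{U\in\U:\cP(\pi_U)\le P\}$.

\subsection{Estimates of the minimax error}
The relevant sequence is
\begin{align*}
a_n:=\max_{n^{-1/d}\le s\le1}s\,\omega\left(\frac{s^{1-d}}{n}\right).
\end{align*}
To interpret it, spread $n$ queries over $s^{-d}$ segments of length $s$. Their spacing is $s^{1-d}/n$, so the increment of $U$ along one segment is known up to $s\,\omega(s^{1-d}/n)$. By (A1),
\begin{align}\label{eq:an}
\omega(1/n)\le a_n\le\omega(n^{-1/d}),\qquad a_n\ge3m\ell_n,
\end{align}
where $\ell_n:=\max_{n^{-1/d}\le s\le1}s^{2-d}/n=n^{-\min\{1,2/d\}}$. For $d\le2$ we have $a_n=\omega(1/n)$.

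\begin{theorem}[uniformly continuous gradients]\label{thm:continuous}
Assume (A1) and $\omega(0+)=0$. For fixed $d,\beta,m,b,\omega$,
\begin{align*}
\lim_{n\to\infty}\frac{\log\Err_n}{n\log a_n}=1.
\end{align*}
\end{theorem}

The convergence is not claimed to be uniform in $d$. The second theorem is non-asymptotic.

\begin{theorem}[possibly discontinuous gradients]\label{thm:discontinuous}
Assume (A1). There is an absolute constant $C_*\ge1$ such that the following hold for all $d,n\ge1$.

(1) Let $M:=\omega(0+)>0$, and suppose that
\begin{align}\label{eq:range}
P\ge C_*\max\left\{\frac1{\beta m},\frac1{\beta^2M^2}\right\},\qquad b\ge mP+M\sqrt P.
\end{align}
Then, in total variation,
\begin{align*}
\Err_n(P)\ge\frac1{C_*}\exp\left(-\frac{C_*n}{\beta^2M^2P}\right).
\end{align*}
In $\W_2$, the same holds with the right-hand side multiplied by $\sqrt P$.

(2) Let $\U(P)$ be non-empty, and let $r>0$ satisfy $\beta r\omega(r)\le1$. For some $C'$ depending only on $\beta,m,b,\omega,r$,
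\begin{align*}
\Err_n(P)\le\exp\left(C'd-\frac{n}{C_*(1+dP/r^2)}\right).
\end{align*}
\end{theorem}

The hard instances in both theorems are continuously differentiable. Thus the lower bounds do not exploit the freedom to alter a weak gradient on a null set.

\section{Sampling complexities}\label{sec:complexities}
We translate the theorems into numbers of queries. All limits are taken as $\epsilon\to0$ with the other parameters fixed.

\subsection{Uniformly continuous gradients}
The first modulus below is the $\alpha$-mixture weak smoothness, for which the bound for LMC in \citet{nakakita} is polynomial in $\epsilon^{-1}$.

\begin{corollary}\label{cor:continuous}
If $\omega(0+)=0$, then $N(\epsilon)=o(\log\epsilon^{-1})$. Moreover:

(1) if $\omega(r)=L\max\{r^\alpha,r\}$ with $\alpha\in(0,1]$ and $L\ge3m$, then
\begin{align*}
N(\epsilon)\sim\max\left\{\frac1\alpha,\frac d{1+\alpha}\right\}\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}};
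\end{align*}

(2) if $\omega(r)\asymp(\log r^{-1})^{-p}$ as $r\to0$, with $p>0$, then
\begin{align*}
N(\epsilon)\sim\frac{\log\epsilon^{-1}}{p\log\log\log\epsilon^{-1}}.
\end{align*}
\end{corollary}

\begin{proof}
We have $a_n\to0$ by \eqref{eq:an}. In case (1), the function to be maximised is $Ls^{1-\alpha(d-1)}n^{-\alpha}$, so $a_n=L\max\{n^{-\alpha},n^{-(1+\alpha)/d}\}$. In case (2), \eqref{eq:an} gives $a_n\asymp(\log n)^{-p}$. Since $\Err_n$ is non-increasing, it remains to invert $\log\Err_n\sim n\log a_n$.
\end{proof}

\subsection{Possibly discontinuous gradients}
Theorem \ref{thm:discontinuous}(2) gives
\begin{align*}
N_P(\epsilon)=\mathcal O\left((1+dP)(d+\log\epsilon^{-1})\right),
\end{align*}
with a constant independent of $d$, $P$ and $\epsilon$, as in \eqref{eq:source}. The logarithm cannot be improved when $\omega(0+)>0$.

\begin{corollary}\label{cor:discontinuous}
If $M=\omega(0+)>0$, then $N(\epsilon)=\Theta(\log\epsilon^{-1})$. If also \eqref{eq:range} holds and $\omega(1/(2\beta M))\le2M$, then
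\begin{align*}
\frac{\beta^2M^2P}{C_*}\le\liminf_{\epsilon\to0}\frac{N_P(\epsilon)}{\log\epsilon^{-1}}\le\limsup_{\epsilon\to0}\frac{N_P(\epsilon)}{\log\epsilon^{-1}}\le5C_*d\beta^2M^2P.
\end{align*}
\end{corollary}

\begin{proof}
The first lower bound follows from Proposition \ref{prop:lower} and $a_n\ge M$. The first upper bound follows from Theorem \ref{thm:discontinuous}(2) and Proposition \ref{prop:known}(1). For the display, apply both parts of Theorem \ref{thm:discontinuous}, with $r=1/(2\beta M)$.
\end{proof}

\subsection{Comparison with zeroth-order algorithms}
If values of $U$ are available, approximation followed by rejection converges superexponentially \citep[cf.][]{hb}. We record the rate on $\U$ for comparison.

Put $b_n=n^{-1/d}\omega(n^{-1/d})$ and $I=\lceil\log_2n\rceil$. For each $0\le i\le I$, interpolate $U$ multilinearly on a regular grid of order $n/I^2$ points in $[-2^i,2^i]^d$. This uses $o(n)$ values. On a cell of diameter $w$, $U$ is within $w\omega(w)$ of an affine function. Hence the interpolant from the smallest cube containing $x$ has error $\mathcal O(I^4b_n(1+|x|^2))$ at $x$. By \eqref{eq:moments} below, a round of rejection sampling on the largest cube fails with probability $\mathcal O(I^4b_n)$, and the mass outside that cube is $\mathcal O(e^{-cn^2})$. Each round costs one value, so the total variation error is at most $b_n^{(1-o(1))n}$.

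Consequently, function values are asymptotically cheaper than gradients when $\alpha(d-1)<1$ in Corollary \ref{cor:continuous}(1). When $\omega(0+)>0$, they are cheaper by a factor of order at least $\log\log\epsilon^{-1}$.

\section{Preliminary results}\label{sec:preliminary}
We collect properties of $\U$, a rejection procedure for the upper bounds, and two lemmas for the lower bounds.

\subsection{Growth of potentials and Poincar\'e inequalities}
Let $U\in\U$. By Rademacher's theorem and polar coordinates, for every $y$ and almost every $x$,
\begin{align}\label{eq:ftc}
U(x)-U(y)=\int_0^1\langle\nabla U(y+t(x-y)),x-y\rangle\diff t.
\end{align}
If $\omega(0+)=0$, then $U\in\mathcal C^1$ and \eqref{eq:ftc} holds for all $x,y$.

\begin{lemma}\label{lem:growth}
There is $C_0$, depending only on $m,b,\omega(1)$, such that every $U\in\U$ satisfies $|\nabla U(0)|\le C_0$ and
\begin{align*}
m|x|^2/4-C_0\le U(x)\le C_0(1+|x|^2).
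\end{align*}
Let $\mu_0\propto e^{-\beta C_0|x|^2}$. For some $C'$ depending only on $\beta,m,b,\omega(1)$,
\begin{align}\label{eq:moments}
\frac{\diff\mu_0}{\diff\pi_U}\le e^{C'd},\qquad\int e^{\beta m|x|^2/8}\pi_U(\diff x)\le e^{C'd}.
\end{align}
\end{lemma}

\begin{proof}
Applying (A2) and (A3) at a unit vector opposite to $\nabla U(0)$ gives $|\nabla U(0)|\le b+\omega(1)$. Thus $|\nabla U(x)|\le g\max\{1,|x|\}$ with $g=b+2\omega(1)$. Integration along rays gives $|U(x)|\le g(1+|x|^2)/2$. Together with (A3), it also gives
\begin{align*}
U(x)\ge-g+m(|x|^2-1)/2-b\log|x|\qquad(|x|\ge1).
\end{align*}
These inequalities hold almost everywhere, and hence everywhere by continuity. This yields $C_0$. Gaussian integration then bounds both quantities in \eqref{eq:moments} by $e^{2\beta C_0}(8C_0/m)^{d/2}$.
\end{proof}

We use three known results. The \emph{proximal sampler} with step size $\eta>0$ is the chain
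\begin{align}\label{eq:prox}
Y_i\sim\mathcal N(X_i,\eta I_d),\qquad X_{i+1}\sim\pi_U(\diff x\mid Y_i)\propto e^{-\beta U(x)-|x-Y_i|^2/(2\eta)}\diff x.
\end{align}

\begin{proposition}\label{prop:known}
(1) \citep[Section 2]{nakakita} $\sup_{U\in\U}\cP(\pi_U)<\infty$.

(2) \citep{liu} If $U\in\U$ is of class $\mathcal C^1$, then $\W_2(\mu,\pi_U)^2\le2\cP(\pi_U)\chi^2(\mu\|\pi_U)$ for all $\mu\ll\pi_U$.

(3) \citep{ccsw} If $U\in\U(P)$ and $\mu_k$ is the law of $X_k$ in \eqref{eq:prox}, then $\chi^2(\mu_k\|\pi_U)\le(1+\eta/P)^{-2k}\chi^2(\mu_0\|\pi_U)$.
\end{proposition}

For (1), the cited bound is applied to $U+C_0\ge0$, and Lemma \ref{lem:growth} controls all its parameters. Statement (3) needs no smoothness. It bounds the spectral gap of a positive reversible kernel, and both this gap and $\cP$ are continuous under uniform approximation of $U$.

\subsection{Rejection with a Poisson number of gradients}
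Let $q$ be a probability density and $\lambda:\R^d\to(0,\infty)$. Suppose that, given $x$, one query generates a random variable $W$ with $|W|\le\lambda(x)$ and mean $R(x)$. A \emph{round} draws $x\sim q$, then a Poisson variable $Q_1$ of mean $2\lambda(x)$, and then independent copies $W_1,\dots,W_{Q_1}$ of $W$. It accepts $x$ with probability
\begin{align*}
\prod_{j\le Q_1}\frac{\lambda(x)-W_j}{2\lambda(x)}.
\end{align*}
We repeat independent rounds until one accepts. Let $X$ be the accepted point and $Q$ the total number of queries.

\begin{lemma}\label{lem:poisson}
A round accepts with probability $p=\int e^{-\lambda-R}q\,\diff x$, and $X$ has density $e^{-\lambda-R}q/p$. If $z\ge1$ and $\E[z^{Q_1}]=\int e^{2\lambda(z-1)}q\,\diff x\le1+p/2$, then
\begin{align*}
\E[z^Q;X\in\diff x]\le\frac2p\,e^{2\lambda(x)(z-1)}q(x)\diff x,\qquad\E[z^Q]\le\frac3p.
\end{align*}
\end{lemma}

\begin{proof}
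The generating function of the Poisson law shows that $x$ is accepted with probability $e^{-\lambda(x)-R(x)}$. This gives the first assertion. Next,
\begin{align*}
\E[z^{Q_1};\text{rejection}]\le1-p+\E[z^{Q_1}-1]\le1-p/2.
\end{align*}
Summing the geometric series over the number of rejected rounds gives the first inequality. Integrating it gives the second.
\end{proof}

\subsection{Decision trees and polynomials}
We call $T:\{-1,1\}^K\to[-1,1]$ an \emph{$n$-query mean} if $T(\xi)$ is the expected output of a randomised algorithm which reads at most $n$ coordinates of $\xi$ and returns a number in $[-1,1]$. Under $\E_u$, the coordinates of $\xi$ are independent with mean $u\in[-1,1]$.

\begin{lemma}\label{lem:polynomial}
Let $T$ be an $n$-query mean, $H(u):=\E_u[T(\xi)]$, and $\gamma\in(0,1/2]$.

(1) $|H(1)|\le(2/\gamma)^n\max_{|u|\le\gamma}|H(u)|$.

(2) For $\tau\in(0,1]$ and every integer $D\ge en\tau^2/\gamma^4$,
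\begin{align*}
|H(\tau)|\le(2/\gamma)^D\left(\max_{|u|\le\gamma\tau}|H(u)|+2\gamma^{2D}\right).
\end{align*}
\end{lemma}

\begin{proof}
Each newly read coordinate is an independent sign of mean $u$. Padding with unused signs, we obtain
\begin{align*}
H(u)=\sum_{v\in\{-1,1\}^n}c_v\prod_{i=1}^n\frac{1+v_iu}2,\qquad|c_v|\le1.
\end{align*}
Thus $H$ is a polynomial of degree at most $n$. By Chebyshev's extremal inequality, a real polynomial $f$ of degree at most $D$ satisfies $|f(1)|\le(2/\gamma)^D\max_{[-\gamma,\gamma]}|f|$. This proves (1).

For complex $z$, the display gives
\begin{align*}
|H(z)|\le\left(\frac{|1+z|+|1-z|}2\right)^n\le(1+|z|^2)^{n/2}\le e^{n|z|^2/2}.
\end{align*}
By Cauchy's estimate, the $j$-th coefficient of $z\mapsto H(\tau z)$ has modulus at most $(en\tau^2/j)^{j/2}$. For $j>D$ this is at most $\gamma^{2j}$. Truncation at degree $D$ therefore changes $H(\tau z)$ by at most $\gamma^{2D}$ on $[-1,1]$. Chebyshev's inequality for the truncation proves (2).
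\end{proof}

\subsection{Divided differences of the normalising constant}
Let $\pi_0\propto e^{-\beta U_0}$ be a probability measure invariant under $x_1\mapsto-x_1$. For $\sigma>0$ and $\delta\in(0,1/2]$, put
\begin{align*}
\zeta(x)=\delta\tanh(x_1/\sigma),\qquad\varphi(x)=(1-|x_1|/\sigma)_+.
\end{align*}
For all probability measures $\mu$ and $\nu$,
\begin{align}\label{eq:test}
|\mu(\varphi)-\nu(\varphi)|\le\min\{\TV(\mu,\nu),\W_2(\mu,\nu)/\sigma\}.
\end{align}
Consider bounded smooth functions $F_\xi$, $\xi\in\{-1,1\}^K$, which vanish on $\{x_1\le\sigma\}$. We call this family \emph{local} if, for each $x$, the vector $\nabla F_\xi(x)$ depends on at most one coordinate of $\xi$. For $t\in[0,1]$, define
\begin{align}\label{eq:family}
U_{\xi,t}=U_0+\frac{F_\xi-\log(1+t\zeta)}\beta,\qquad B(\xi)=\int\zeta\,(e^{-F_\xi}-1)\,\diff\pi_0.
\end{align}
The next lemma turns a sampler into an approximation of an arbitrarily high power of $B$, without increasing the number of queries.

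\begin{lemma}\label{lem:difference}
Let $(F_\xi)$ be local and $G=\{\xi:\|F_\xi\|_\infty\le2\}$. Suppose that a sampler with budget $n$ satisfies $|\mu_U(\varphi)-\pi_U(\varphi)|\le\epsilon$ for all $U=U_{\xi,t}$ with $\xi\in G$ and $t\in[0,1]$. For every even $k\ge2$, there is an $n$-query mean $T$ such that
\begin{align*}
\left(\frac{\pi_0(\varphi)|B(\xi)|}{400}\right)^k-\epsilon\le T(\xi)\le(30|B(\xi)|)^k+\epsilon\qquad(\xi\in G).
\end{align*}
\end{lemma}

\begin{proof}
Write $Z=\pi_0(e^{-F_\xi})$ and $B=B(\xi)$. In the variable $x_1$, $\zeta$ is odd and $\varphi$ is even. Also $F_\xi=0$ on the support of $\varphi$. Therefore
\begin{align*}
\pi_{U_{\xi,t}}(\varphi)=\frac{\pi_0(\varphi)}{Z+tB}.
\end{align*}
For $\xi\in G$, the denominator $Z+tB=\pi_0((1+t\zeta)e^{-F_\xi})$ lies in $[1/15,15]$.

Draw $j$ from the binomial law with parameters $(k,1/2)$. Run the sampler on $U_{\xi,j/k}$, and return $(-1)^j\varphi(X)$, where $X$ is its output. By locality, this defines an $n$-query mean $T$. On $G$, it is within $\epsilon$ of
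\begin{align*}
\frac{\pi_0(\varphi)}{2^k}\sum_{j=0}^k\binom kj\frac{(-1)^j}{Z+jB/k}
=\frac{\pi_0(\varphi)\,k!\,B^k}{(2k)^k\prod_{j=0}^k(Z+jB/k)}.
\end{align*}
Since $e^{-k}\le k!/k^k\le1$, this lies between $\pi_0(\varphi)(|B|/(30e))^k/15$ and $15(15|B|/2)^k$. The claim follows because $k\ge2$.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}
Fix a non-decreasing $\psi\in\mathcal C^\infty(\R)$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le2$. In Sections \ref{sec:lower} and \ref{sec:upper}, the positive constants $c,C$ depend only on $d,\beta,m,b,\omega$. In Sections \ref{sec:lower2} and \ref{sec:upper2}, they are absolute. Their values may change from line to line.

\subsection{A lower bound for every modulus}\label{sec:lower}
The following proposition does not require $\omega(0+)=0$.

\begin{proposition}\label{prop:lower}
For every $\kappa\in(0,1)$, there is $c_\kappa>0$, independent of $n$, such that $\Err_n\ge(c_\kappa a_n)^{(1+\kappa)n+2}$ for all $n\ge1$.
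\end{proposition}

\begin{proof}
We use \eqref{eq:family} with $U_0=m|x|^2$ and $\sigma=1$. The small constants $\delta$, $\gamma\le1/2$ and $\delta'$ will be chosen in this order, independently of $n$. Put $\Lambda=4/\gamma^2$.

(1) \emph{Construction.} Let $s$ attain the maximum defining $a_n$, and set
\begin{align*}
\rho=\frac1{4\lceil1/s\rceil},\qquad j=\lceil\Lambda ns^d\rceil,\qquad w=\frac\rho j,\qquad h=\delta'\rho\,\omega(w).
\end{align*}
We have $s/8\le\rho\le s/4$ and $j\le2\Lambda ns^d$. Hence $w\ge s^{1-d}/(16\Lambda n)$, and (A1) gives
\begin{align}\label{eq:h}
\frac{\delta'a_n}{128\Lambda}\le h\le\delta'\omega(1).
\end{align}
Divide $[1,2]^d$ into $(4\rho)^{-d}$ cubes of side $4\rho$. Around the centre $y$ of each cube, divide the shell $\rho<|x-y|<2\rho$ into $j$ concentric layers of width $w$. The total number of layers is $K=(4\rho)^{-d}j\ge\Lambda n$. If layer $i$ has centre $y_i$ and outer radius $r_i$, let
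\begin{align*}
f_i(x)=\psi\left(\frac{r_i-|x-y_i|}w\right),\qquad F_\xi=\frac hj\sum_{i=1}^K\xi_if_i.
\end{align*}
The gradient of $f_i$ vanishes outside layer $i$, so this family is local. Moreover $\|F_\xi\|_\infty\le h$.

(2) \emph{Membership of $\U$.} Since $|x-y_i|\ge\rho\ge w$ in layer $i$,
\begin{align*}
|\nabla F_\xi|\le2\delta'\omega(w),\qquad\|\nabla^2F_\xi\|\le C\delta'\omega(w)/w.
\end{align*}
The modulus of $\nabla F_\xi$ at $r$ is thus at most $C\delta'\omega(w)\min\{1,r/w\}\le C\delta'\omega(r)$. The gradient and Hessian of $\log(1+t\zeta)$ are bounded by $C\delta$. As $2mr\le2\omega(r)/3$, (A2) holds for $U_{\xi,t}$ when $\delta$ and $\delta'$ are small. So does (A3), because
\begin{align*}
\langle x,\nabla U_{\xi,t}(x)\rangle\ge2m|x|^2-C(\delta+\delta')|x|\ge m|x|^2-C(\delta+\delta')^2.
\end{align*}
We fix $\delta$ now. We shall take $\delta'$ so small that also $h\le\gamma$.

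(3) \emph{The size of $B$.} On $[1,2]^d$, both $\zeta$ and the density of $\pi_0$ lie between positive constants. Hence $\pi_0(\zeta f_i)\asymp\rho^d\asymp j/K$. Expanding the exponential in \eqref{eq:family} yields
\begin{align*}
\Big|B(\xi)+\sum_{i=1}^Kv_i\xi_i\Big|\le h^2,\qquad v_i:=\frac hj\pi_0(\zeta f_i)\in\left[\frac{ch}K,\frac{Ch}K\right],
\end{align*}
where $c,C$ do not depend on $\gamma$ or $\delta'$. For small $\gamma$, it follows that $|B(1,\dots,1)|\ge ch$.

Let $k$ be the least even integer with $k\ge(1+\kappa)n$. Then $k\le4n\le\gamma^2K$. For $|u|\le\gamma$, Hoeffding's inequality gives
\begin{align*}
\left(\E_u|B|^k\right)^{1/k}\le Ch\left(\gamma+\sqrt{k/K}+h\right)\le Ch\gamma.
\end{align*}

(4) \emph{Conclusion.} Suppose that a sampler with budget $n$ has worst-case error $\epsilon\le(h\gamma)^k$. By \eqref{eq:test}, Lemma \ref{lem:difference} applies with $G=\{-1,1\}^K$. Together with Lemma \ref{lem:polynomial}(1), it gives
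\begin{align*}
(ch)^k-\epsilon\le(2/\gamma)^n\left((Ch\gamma)^k+\epsilon\right),
\end{align*}
where we may assume $C\ge1$. Since $k-n\ge\kappa k/2$, we obtain
\begin{align*}
c^k\le3(2/\gamma)^n(C\gamma)^k\le(6C\gamma^{\kappa/2})^k.
\end{align*}
This is false for a sufficiently small $\gamma$, independent of $n$. Therefore $\Err_n\ge(h\gamma)^k$. The proposition follows from \eqref{eq:h}, $h\gamma\le1$ and $k\le(1+\kappa)n+2$.
\end{proof}

\begin{remark}
If $\omega(r)=Lr$, we can take $\delta,\delta'$ so small that $mI_d\preceq\nabla^2U_{\xi,t}\preceq3mI_d$. Thus the case $\alpha=1$ of Corollary \ref{cor:continuous} is unchanged if $\U$ is restricted to its $m$-strongly convex members.
\end{remark}

\subsection{Proof of Theorem \ref{thm:continuous}}\label{sec:upper}
Since $a_n\to0$, Proposition \ref{prop:lower} gives $\limsup_n\log\Err_n/(n\log a_n)\le1$. It remains to construct a sampler. For large $n$, put
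\begin{align*}
a=a_n,\qquad J=\lceil\log_2a^{-1}\rceil,\qquad I=\lceil\log_2n\rceil,\qquad n_i=\frac n{J^2(i+1)^2}\quad(0\le i\le I).
\end{align*}
By \eqref{eq:an}, $J\to\infty$ and $J\le C\log n$, so $n_i\ge1$. Let $\Omega_i=[-2^i,2^i)^d$, and let $l_i$ be the largest integer $l\le J$ with $2^{ld}\le n_i$.

(1) \emph{A tree of segments.} Given $x\in\Omega_I$, let $i$ be the least index with $x\in\Omega_i$, and put $t=2^i$. Then $t^2\le4(1+|x|^2)$. Define $x^{(-1)}=0$ and
\begin{align*}
x^{(l)}=t2^{-l}\lfloor2^lx/t\rfloor\qquad(0\le l\le l_i),
\end{align*}
where the floor is taken coordinatewise. For fixed $i$ and $l$, the point $x^{(l)}$ takes at most $2^{(l+1)d}$ values and determines $x^{(l-1)}$. The edge $[x^{(l-1)},x^{(l)}]$ has length at most $\sqrt d\,t2^{-l}$.

Cut each possible edge with indices $(i,l)$ into $\lfloor n_i2^{-ld}\rfloor$ equal pieces, and query $\nabla U$ at the endpoints of all pieces. The number of queries is at most
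\begin{align*}
\sum_{i=0}^I(J+1)2^{d+1}n_i\le Cn/J=o(n).
\end{align*}
Adding $[x^{(l_i)},x]$ as a last piece, we obtain a path from $0$ to $x$. The gradient is known at the start of every piece. For a piece $e$ of positive length, let $y_e$ be its starting point and $v_e$ its displacement. Set
\begin{align*}
\widehat U(x)=\sum_e\langle\nabla U(y_e),v_e\rangle,\qquad S(x)=\sum_e|v_e|\,\omega(|v_e|),
\end{align*}
where the sums run over the path to $x$.

(2) \emph{The error along a path.} We claim that
\begin{align}\label{eq:S}
S(x)\le CJ^5a(1+|x|^2).
\end{align}
Let $s=2^{-l}$ with $0\le l\le l_i$, so that $n^{-1/d}\le s\le1$. The pieces of the $l$-th edge contribute at most a constant times
\begin{align}\label{eq:edge}
ts\,\omega\left(\frac{ts^{1-d}}{n_i}\right)\le J^2(i+1)^2\,ts\,\omega\left(\frac{ts^{1-d}}n\right)\le CJ^4at^2.
\end{align}
For $i\le J$, the last inequality follows from $\omega(tu)\le t\omega(u)$ and the definition of $a$. For $i>J$, we use $\omega(u)\le\omega(1)(1+u)$ to get
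\begin{align*}
ts\,\omega(ts^{1-d}/n)\le\omega(1)t^2(2^{-i}+\ell_n).
\end{align*}
Here $(i+1)^22^{-i}\le CJ^22^{-J}\le CJ^2a$. Also $(i+1)^2\ell_n\le C\ell_n\log^2\ell_n^{-1}\le CJ^2a$, because $\ell_n\le a/(3m)$ and $u\log^2u^{-1}$ is increasing near zero. This proves \eqref{eq:edge}.

The last piece has length at most $\sqrt d\,ts$ with $s=2^{-l_i}$. If $l_i=J$, then $s\le a$, and it contributes at most $Cat^2$. Otherwise $n_is^d<2^d$, so its length is at most $Cts^{1-d}/n_i$, and \eqref{eq:edge} applies again. Summing at most $J+2$ contributions proves \eqref{eq:S}.

(3) \emph{Rejection.} Given $x\ne0$, choose a piece $e$ of its path with probability $p_e=|v_e|\omega(|v_e|)/S(x)$. Choose $y$ uniformly on $e$, and let
\begin{align*}
W=\frac\beta{p_e}\langle\nabla U(y)-\nabla U(y_e),v_e\rangle.
\end{align*}
By \eqref{eq:ftc}, its mean is $R(x)=\beta(U(x)-\widehat U(x))$. By (A2) and \eqref{eq:S},
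\begin{align*}
|W|\le\beta S(x)\le\lambda(x):=CJ^5a(1+|x|^2).
\end{align*}
Take $q\propto e^{-\beta\widehat U+\lambda}$ on $\Omega_I$; drawing from $q$ needs no further query. The procedure of Lemma \ref{lem:poisson} then samples exactly from $\tilde\pi:=\pi_U(\,\cdot\mid\Omega_I)$. Since $0\le\lambda+R\le2\lambda$, we have
\begin{align*}
q(x)\diff x\le e^{2\lambda(x)}\tilde\pi(\diff x),\qquad p\ge1/\tilde\pi(e^{2\lambda}).
\end{align*}

Put $z=1/(J^6a)$. Then $z\to\infty$, $\log z\sim\log a^{-1}$, and $z\lambda(x)=C(1+|x|^2)/J$. By \eqref{eq:moments} and the inequalities of Markov and Jensen, uniformly over $\U$,
\begin{align*}
\pi_U(\R^d\setminus\Omega_I)\le Ce^{-cn^2},\qquad\tilde\pi(e^{4z\lambda})\to1.
\end{align*}
Hence $p\to1$ and $\E[z^{Q_1}]\le\tilde\pi(e^{2z\lambda})\to1$. For large $n$, Lemma \ref{lem:poisson} therefore gives
\begin{align}\label{eq:joint}
\E[z^Q;X\in\diff x]\le4e^{2z\lambda(x)}\tilde\pi(\diff x).
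\end{align}

(4) \emph{The budget.} After step (1), $n'=(1-o(1))n$ queries remain. If the procedure needs more, we stop it and return a fresh draw from $q$. With $\nu(\diff x)=\Prob(Q>n',X\in\diff x)$, the law of the output is
\begin{align*}
\mu_U=\tilde\pi-\nu+\nu(\R^d)\,q(x)\diff x.
\end{align*}
By \eqref{eq:joint}, $\nu\le4z^{-n'}e^{2z\lambda}\tilde\pi$. The triangle inequality in $L^2(\pi_U)$ yields
\begin{align*}
\sqrt{\chi^2(\mu_U\|\pi_U)}\le Cz^{-n'}+Ce^{-cn^2}=a^{(1-o(1))n},
\end{align*}
where we used $\log a^{-1}\le C\log n$. This bounds the total variation distance. By Proposition \ref{prop:known}(1) and (2), it also bounds $\W_2$ up to a constant. \qed

\subsection{Proof of Theorem \ref{thm:discontinuous}(1)}\label{sec:lower2}
Let $\sigma^2=P/C_1$, where the absolute constant $C_1\ge9$ is specified in step (1). If $C_*\ge576C_1$, then \eqref{eq:range} implies
\begin{align*}
\beta m\sigma^2\ge1,\qquad\tau:=\frac{24}{\beta M\sigma}\le1,\qquad b\ge9m\sigma^2+M\sigma.
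\end{align*}
We use \eqref{eq:family} with $\delta=1/2$ and
\begin{align*}
U_0(x)&=m(|x_1|-3\sigma)_+^2+m\sum_{i=2}^dx_i^2,\\
F_\xi(x)&=\frac1{\tau K}\sum_{i=1}^K\xi_i\,\psi\big(K(x_1/\sigma-1)-i+1\big).
\end{align*}
This family is local, and $\nabla F_\xi$ vanishes outside $\{\sigma<x_1<2\sigma\}$.

(1) \emph{Membership of $\U(P)$.} We have $|\nabla F_\xi|/\beta\le M/12$ and $|\nabla\log(1+t\zeta)|/\beta\le1/(\beta\sigma)\le M/24$. So the modulus of $\nabla U_{\xi,t}$ is at most $2mr+M/4\le\omega(r)$. Furthermore,
\begin{align*}
\langle x,\nabla U_0\rangle\ge m|x|^2-9m\sigma^2,\qquad
\frac{|\langle x,\nabla F_\xi\rangle|}\beta\le\frac{M\sigma}6,\qquad
\frac{|\langle x,\nabla\log(1+t\zeta)\rangle|}\beta\le\frac1\beta\le\frac{M\sigma}{24}.
\end{align*}
Thus $U_{\xi,t}\in\U$.

Under $\pi_0$ the coordinates are independent, and $x_2,\dots,x_d$ are Gaussian with variance at most $\sigma^2$. The variable $x_1/\sigma$ is log-concave, and its unnormalised density lies between the indicator of $[-3,3]$ and $e^{-(|y|-3)_+^2}$. In particular, its variance is bounded by an absolute constant, its density is at least $1/8$ on $[-3,3]$, and $\pi_0(\varphi)\ge1/8$.

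The Poincar\'e constant of a log-concave law on $\R$ is at most twelve times its variance \citep{bobkov}. By tensorisation, $\cP(\pi_0)\le C\sigma^2$. For $\xi\in G$, the ratio of the supremum to the infimum of $(1+t\zeta)e^{-F_\xi}$ is at most $3e^4$. The bounded perturbation principle \citep{bgl} then gives $\cP(\pi_{U_{\xi,t}})\le C_1\sigma^2=P$ for an absolute $C_1$.

(2) \emph{Many thin layers.} Let $f(x)=\min\{1,(x_1/\sigma-1)_+\}$. For $|\theta|\le1$,
\begin{align*}
\|F_\xi-\theta f\|_\infty\le\frac1{\tau K}\Big(2+\max_{i\le K}\Big|\sum_{j\le i}(\xi_j-\tau\theta)\Big|\Big).
\end{align*}
By Kolmogorov's inequality, this tends to zero in probability under $\E_{\tau\theta}$ as $K\to\infty$, uniformly in $\theta$. Hence the probability of $G$ tends to one, and $B(\xi)$ converges in probability to
\begin{align*}
B_\theta:=\int\zeta\,(e^{-\theta f}-1)\,\diff\pi_0,
\end{align*}
again uniformly in $\theta$. We have $|B_\theta|\le|\theta|$. Also $|B_1|\ge c$, since $\zeta\ge0$ wherever $f>0$, and $f=1$ on $\{2\sigma\le x_1\le3\sigma\}$.

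(3) \emph{Conclusion.} Let $\gamma\in(0,1/2]$, $D=\lceil en\tau^2/\gamma^4\rceil$, and $k=2D$. Suppose that a sampler with budget $n$ satisfies $|\mu_U(\varphi)-\pi_U(\varphi)|\le\gamma^k$ on $\U(P)$. Take $T$ from Lemma \ref{lem:difference}, and let $H(u)=\E_u[T]$. Since $|T|\le1$, step (2) shows that for sufficiently large $K$,
\begin{align*}
H(\tau)\ge c^k-2\gamma^k,\qquad\max_{|u|\le\gamma\tau}|H(u)|\le(30\gamma)^k+2\gamma^k.
\end{align*}
Lemma \ref{lem:polynomial}(2) gives
\begin{align*}
c^{2D}\le2\gamma^{2D}+(2/\gamma)^D\left((30\gamma)^{2D}+4\gamma^{2D}\right)\le7(1800\gamma)^D.
\end{align*}
This is false for a sufficiently small absolute $\gamma$. Thus, for every sampler, some $U\in\U(P)$ satisfies
\begin{align*}
|\mu_U(\varphi)-\pi_U(\varphi)|>\gamma^{2D}\ge\gamma^2e^{-Cn\tau^2}.
\end{align*}
As $\tau^2=576C_1/(\beta^2M^2P)$, both bounds follow from \eqref{eq:test}. \qed

\subsection{Proof of Theorem \ref{thm:discontinuous}(2)}\label{sec:upper2}
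Here $C'$ denotes constants depending only on $\beta,m,b,\omega,r$. Let $V=\beta U$ and $\eta=r^2/(16d)$. By (A1), (A2) and $\beta r\omega(r)\le1$,
\begin{align}\label{eq:V}
|\nabla V(x)-\nabla V(y)|\le r^{-1}\max\{1,|x-y|/r\}.
\end{align}
We simulate $k$ steps of \eqref{eq:prox} exactly, starting from the law $\mu_0$ of Lemma \ref{lem:growth}. We then show that the cost is $\mathcal O(k)$ except with exponentially small probability.

(1) \emph{A centre for the proposal.} Given $y$, let $e_y(v)=v+\eta\nabla V(v)-y$ and $v'=y-\eta\nabla V(v)$. Then $|v'-v|=|e_y(v)|$, and \eqref{eq:V} gives
\begin{align*}
|e_y(v')|=\eta|\nabla V(v')-\nabla V(v)|\le\max\{r,|e_y(v)|\}/16.
\end{align*}
Start from a point $v$ whose gradient is known, and iterate $v\mapsto v'$. After at most $1+\log(1+|e_y(v)|/r)$ queries, we reach a point with $|e_y|\le r$.

Let $v_i$ be the point so obtained for $y=Y_i$. We start from $v_{i-1}$ if $i\ge1$, and from $0$, with one extra query, if $i=0$. Let $S_i$ be the number of queries used. For $i\ge1$, we have $|e_{Y_i}(v_{i-1})|\le r+|Y_i-X_i|+|Y_{i-1}-X_i|$. Therefore
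\begin{align*}
\exp\Big(\sum_{i<k}S_i\Big)&\le e(2e)^k\left(1+\frac{\eta|\nabla V(0)|+|X_0|}r\right)\\
&\quad\times\prod_{i<k}\left(1+\frac{|Y_i-X_i|}r\right)\prod_{i<k}\left(1+\frac{|Y_i-X_{i+1}|}r\right).
\end{align*}

We estimate the two products forwards and backwards in time, in the spirit of \citet{lz}. If $X_0\sim\pi_U$, the law of $(X_0,Y_0,X_1,\dots,Y_{k-1},X_k)$ is invariant under reversal. Each of the families $(Y_i-X_i)_{i<k}$ and $(Y_i-X_{i+1})_{i<k}$ then consists of independent $\mathcal N(0,\eta I_d)$ vectors. Since $\sqrt{\eta d}=r/4$, each product has mean at most $(5/4)^k$.

H\"older's inequality and Lemma \ref{lem:growth} now give $\E\exp(\frac13\sum_{i<k}S_i)\le e^{C'd+k}$ for the stationary chain. By \eqref{eq:moments}, the same bound holds for $X_0\sim\mu_0$ after enlarging $C'$. Hence
\begin{align}\label{eq:cost1}
\Prob\Big(\sum_{i<k}S_i>6k\Big)\le e^{C'd-k}.
\end{align}

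(2) \emph{An exact conditional sample.} Let $y=Y_i$ and $v=v_i$, so that $|v-v'|\le r$. The density of $\pi_U(\,\cdot\mid y)$ is proportional to $\exp(-R(x)-|x-v'|^2/(2\eta))$, where
\begin{align*}
R(x)=V(x)-V(v)-\langle\nabla V(v),x-v\rangle.
\end{align*}
With $t$ uniform on $[0,1]$, put $W=\langle\nabla V(v+t(x-v))-\nabla V(v),x-v\rangle$. By \eqref{eq:ftc}, its mean is $R(x)$ for almost every $x$. By \eqref{eq:V},
\begin{align*}
|W|\le1+|x-v|^2/r^2\le\lambda(x):=3+2|x-v'|^2/r^2.
\end{align*}
Take $q=\mathcal N(v',\eta'I_d)$, where $1/\eta'=1/\eta-4/r^2\ge12d/r^2$. The procedure of Lemma \ref{lem:poisson} samples exactly from $\pi_U(\,\cdot\mid y)$, whichever admissible $v$ is used. The simulated chain is thus exactly \eqref{eq:prox}.

Jensen's inequality and Gaussian integration give
\begin{align*}
p\ge\exp\Big(-2\int\lambda q\,\diff x\Big)\ge e^{-7},\qquad\E[2^{Q_1}]\le e^6\Big(1-\frac2{3d}\Big)^{-d/2}\le\sqrt3\,e^6.
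\end{align*}
By Jensen's inequality again, some absolute $z\in(1,2)$ satisfies $\E[z^{Q_1}]\le1+e^{-7}/2$. The cost $Q^{(i)}$ of the $i$-th conditional sample therefore satisfies $\E[z^{Q^{(i)}}\mid\text{past}]\le3e^7$. It follows that
\begin{align}\label{eq:cost2}
\Prob\Big(\sum_{i<k}Q^{(i)}>Ck\Big)\le e^{-k}.
\end{align}

(3) \emph{The budget.} Take $k=\lfloor n/(C+6)\rfloor$, with $C$ from \eqref{eq:cost2}. Return $X_k$ if it is obtained within $n$ queries, and return $0$ otherwise. By \eqref{eq:moments}, \eqref{eq:cost1}, \eqref{eq:cost2} and Proposition \ref{prop:known}(3),
\begin{align*}
\TV(\mu_U,\pi_U)\le e^{C'd}\left((1+\eta/P)^{-k}+e^{-k}\right)\le\epsilon_0:=\exp\left(C'd-\frac k{1+16dP/r^2}\right).
\end{align*}
We used $\log(1+\eta/P)\ge\eta/(\eta+P)$ in the last step. This proves the bound in total variation.

For $\W_2$, replace the output by $0$ whenever its norm exceeds $\epsilon_0^{-1/4}$. Couple the original output with $X^*\sim\pi_U$ so that they differ with probability at most $\epsilon_0$. The $L^2$ distance between the modified output and $X^*$ is at most
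\begin{align*}
2\epsilon_0^{-1/4}\epsilon_0^{1/2}+\epsilon_0^{1/4}\left(\E|X^*|^4\right)^{1/2}\le e^{C'd}\epsilon_0^{1/4},
\end{align*}
by \eqref{eq:moments}. Enlarging $C_*$ and $C'$ completes the proof. \qed

\end{document}
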